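# A Short Convergence Proof for the Halpern-Subgradient Extragradient Method with Weakly Upper Semicontinuous Pseudomonotone Bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Bokodisa, Jolaoso and Aphane for equilibrium and common fixed point problems in reflexive Banach spaces. The bifunction is pseudomonotone, of Bregman–Lipschitz type, and weakly upper semicontinuous in its first variable. The mappings are quasi-Bregman nonexpansive and satisfy a demiclosedness condition, and the half-spaces of the method are chosen to contain the feasible set. An exact averaging identity reduces the proof to one recursion and one weak compactness argument, with no division into cases and no auxiliary lemma on real sequences. The weak semicontinuity and the choice of half-spaces are used tacitly in the original proof. We show by examples that the statement is false without them.

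**Keywords:** equilibrium problem; Halpern iteration; Bregman distance; pseudomonotone bifunction; strong convergence

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$. The equilibrium problem for a bifunction $g$, in the form studied by Blum and Oettli [1], is to

$$\text{find } p\in C \text{ such that } g(p,y)\ge 0\quad\text{for all } y\in C. \tag{1}$$

Its solution set is written $EP(g)$. Variational inequalities, convex programs and Nash games are special cases.

Korpelevich's extragradient method [2] was adapted to (1) by Quoc et al. [3]. Censor et al. [4] moved Korpelevich's second step from $C$ to a half-space, and Hieu [5] combined this idea with Halpern's anchoring to obtain strong convergence for (1) in Hilbert spaces. Eskandani et al. [6] developed an extragradient method with Bregman distances. In 2021, Bokodisa, Jolaoso and Aphane [7] brought these ingredients together with a self-adaptive stepsize and a countable family of mappings. Their Theorem 1 asserts strong convergence to the Bregman projection of the anchor onto the common solution set.

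The proof in [7] follows the usual pattern of the subject; see also Aoyama et al. [8] and Ghadampour et al. [9]. The fixed point residuals are controlled through uniform convexity of the conjugate function. A separate estimate treats the anchor through the variational characterization of the projection. The argument then splits into two cases, which are settled by the lemmas of Xu [10] and Maingé [11]. Shorter presentations move this last part into a lemma on real sequences, such as that of Saejung and Yotkaew [12] or Barros et al. [13] (Lemma 3.1).

Our purpose is to remove these tools. Both averaging steps of the method obey the same exact identity. Keeping all its terms yields

$$D_f(p,x_{n+1})+r_n\le(1-\alpha_n)D_f(p,x_n)+\alpha_n\big[D_f(p,u)-D_f(u_n,u)\big],$$

where $r_n\ge0$ contains every residual. The bracket compares two distances to the anchor $u$, so convergence follows from the definition of $p$ as a nearest solution.

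The identity is the known bias–variance decomposition for Bregman distances [14]. Lemma 2 below is the usual extragradient estimate [3,5–7], kept for all $y\in C$ so that it also identifies weak limits. Comparing the residual with $\alpha_n$ is a familiar device in Hilbert spaces; see [15] for a recent use. Our contribution is the short proof obtained by combining these ideas, and the examples of Section 5.

The statement in [7] needs some interpretation, because read literally it is false. In particular, continuity of $g(\cdot,y)$ must refer to the weak topology, and the half-spaces must contain $C$. We prove its full conclusion under the hypotheses as they are used in [7]. Remark 1 lists the differences from the printed text.

Throughout, $E^*$ is the dual of $E$, the arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $F(T)$ is the fixed point set of $T$.

## 2. Preliminaries

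We fix a Legendre function $f:E\to\mathbb R$ that is coercive, in the sense that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We assume that $f$ is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Its Bregman distance is

$$D(y,x)=D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0 .$$

Total convexity on bounded sets means that $\inf\{D(y,x):x\in B,\ \|y-x\|=t\}>0$ for every bounded $B$ and every $t>0$. The Bregman projection $\mathrm{Proj}^f_K(u)$ is the minimizer of $D(\cdot,u)$ over $K$. Expanding the definition gives the three point identity

$$\langle\nabla f(x)-\nabla f(z),y-z\rangle=D(y,z)+D(z,x)-D(y,x). \tag{2}$$

We use three elementary consequences of the assumptions.

**(F1)** The function $D(\cdot,x)$ is strictly convex, coercive and weakly lower semicontinuous. The same holds for $f-\xi$ with $\xi\in E^*$, which therefore has exactly one critical point. Thus $\nabla f:E\to E^*$ is a bijection. Its inverse is denoted by $\nabla f^*$.

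**(F2)** The function $D(y,\cdot)$ is uniformly continuous on bounded sets. Indeed, $f$ is Lipschitz on such sets. Hence $\nabla f$, a uniform limit of difference quotients, is bounded and uniformly continuous on them.

**(F3)** If $\{x_n\}$ is bounded and $D(y_n,x_n)\to0$, then $y_n-x_n\to0$. This follows from total convexity, since $D(\cdot,x)$ increases along rays from $x$.

The next lemma is known (see [16] for (i) and [14] for the finite-dimensional form of (ii)). We include its proof.

**Lemma 1.** *Let $p\in E$.*

*(i) For each $M$, the set $\{x:D(p,x)\le M\}$ and its image under $\nabla f$ are bounded.*

*(ii) Let $\{v_i\}$ be a finite or countable family with $\sup_iD(p,v_i)<\infty$, and let $t_i\ge0$ with $\sum_it_i=1$. Then $v=\nabla f^*\big(\sum_it_i\nabla f(v_i)\big)$ is well defined, and*

$$D(p,v)=\sum_it_i\big[D(p,v_i)-D(v,v_i)\big]. \tag{3}$$

**Proof.** (i) If $D(p,x)\le M$ and $\|h\|\le1$, then $D(p+h,x)\ge0$ gives $\langle\nabla f(x),h\rangle\le M+f(p+h)-f(p)$. So $\|\nabla f(x)\|\le K$ for a constant $K$. Then $f(x)\le f(p)+K\|x-p\|$, and coercivity bounds $x$.

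(ii) The series defining $v$ converges by (i). Put $(x,z,y)=(v_i,v,p)$ in (2), multiply by $t_i$ and sum. The left side vanishes. □

A mapping $T:E\to E$ is *quasi-Bregman nonexpansive* if $F(T)\neq\emptyset$ and $D(p,Tx)\le D(p,x)$ for all $p\in F(T)$ and $x\in E$. The mapping $I-T$ is *demiclosed at zero* if $v_n\rightharpoonup q$ and $v_n-Tv_n\to0$ imply $Tq=q$.

The assumptions on $g:E\times E\to\mathbb R$ are as follows.

- **(A1)** For $x,y\in C$, $g(x,y)\ge0$ implies $g(y,x)\le0$.
- **(A2)** There are $c_1,c_2>0$ such that $g(x,z)-g(x,y)-g(y,z)\le c_1D(y,x)+c_2D(z,y)$ for all $x,z\in E$ and $y\in C$.
- **(A3)** $g(x,x)=0$ for $x\in C$.
- **(A4)** For $y\in C$, the function $g(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.
- **(A5)** For $x\in E$, the function $g(x,\cdot)$ is convex and lower semicontinuous, hence continuous and subdifferentiable.

We write $\partial_2g(x,y)$ for the subdifferential of $g(x,\cdot)$ at $y$.

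## 3. Main Results

Let $f$ and $g$ be as in Section 2. For $i\ge1$, let $T_i:E\to E$ be quasi-Bregman nonexpansive with $I-T_i$ demiclosed at zero, and put $T_0=I$. Assume that

$$Sol=EP(g)\cap\bigcap_{i\ge1}F(T_i)\ne\emptyset,$$

and that the parameters satisfy the following conditions.

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- **(C2)** $\beta_{n,i}\in(0,1)$, $\sum_{i\ge0}\beta_{n,i}=1$, and $\liminf_n\beta_{n,0}\beta_{n,i}>0$ for each $i\ge1$.

**Algorithm 1** ([7])**.** Choose $x_0\in C$, $u\in E$, $\lambda_0>0$ and $\sigma\in(0,1)$. For $n\ge0$, perform the following steps.

*Step 1.* Compute $y_n=\operatorname{argmin}\{\lambda_ng(x_n,y)+D(y,x_n):y\in C\}$.

*Step 2.* Take $w_n\in\partial_2g(x_n,y_n)$ such that

$$C\subset H_n:=\{y\in E:\langle\nabla f(x_n)-\lambda_nw_n-\nabla f(y_n),y-y_n\rangle\le0\}.$$

If $y_n=x_n$, put $z_n=x_n$. Otherwise, compute $z_n=\operatorname{argmin}\{\lambda_ng(y_n,y)+D(y,x_n):y\in H_n\}$.

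*Step 3.* Put $u_n=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n)\big)$.

*Step 4.* Put $x_{n+1}=\nabla f^*\big(\sum_{i\ge0}\beta_{n,i}\nabla f(T_iu_n)\big)$. With

$$d_n=D(y_n,x_n)+D(z_n,y_n),\qquad\Delta_n=g(x_n,z_n)-g(x_n,y_n)-g(y_n,z_n),$$

put $\lambda_{n+1}=\min\{\lambda_n,\sigma d_n/\Delta_n\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

The minimizers exist and are unique by (F1) and (A5). The existence of $w_n$ is the first-order optimality condition for Step 1. The series in Step 4 converges by Lemma 1, applied with any $p\in Sol$.

**Remark 1.** Our formulation differs from the printed text of [7] as follows.

1. There, (A4) asks that $g(\cdot,y)$ be "continuous", and it is applied to weakly convergent sequences. Our (A4) is weaker than weak continuity. Norm continuity is insufficient (Example 2).
2. The inclusion $C\subset H_n$ is not stated there, although the proof of Lemma 10 in [7] needs the solutions to lie in $H_n$. An arbitrary subgradient does not work (Example 1).
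3. The points $x_n,z_n$ can leave $C$. Since [7] evaluates $g$ and applies (A2) and (A5) at these points, we state those conditions on $E$.
4. Coercivity and total convexity have the meanings required by Lemma 6 and formula (6) of [7].
5. We correct evident misprints. In particular, (A1) is an implication, the sum in (C2) runs over $i$, and the stepsize test is $\Delta_n>0$, as in Theorem 2 of [7]. The printed test $\Delta_n\neq0$ would allow negative stepsizes.

**Lemma 2.** *The sequence $\{\lambda_n\}$ has a positive limit. With $\kappa=(1-\sigma)/2$, there is $N$ such that*

$$D(y,z_n)+\kappa d_n\le D(y,x_n)+\lambda_ng(y_n,y)\qquad(y\in C,\ n\ge N). \tag{4}$$

**Proof.** By (A2), $\Delta_n\le cd_n$ with $c=\max\{c_1,c_2\}$. So the nonincreasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_0,\sigma/c\}$, and $\lambda_n/\lambda_{n+1}\to1$. Since $\lambda_{n+1}\Delta_n\le\sigma d_n$, we get $\lambda_n\Delta_n\le(1-\kappa)d_n$ for large $n$.

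For $v\in H_n$ we have

$$\langle\nabla f(x_n)-\nabla f(y_n),v-y_n\rangle\le\lambda_n\big[g(x_n,v)-g(x_n,y_n)\big],$$

$$\langle\nabla f(x_n)-\nabla f(z_n),v-z_n\rangle\le\lambda_n\big[g(y_n,v)-g(y_n,z_n)\big].$$

The first inequality follows from the definitions of $H_n$ and $w_n$. The second is the optimality condition for $z_n$, and it coincides with the first when $x_n=y_n=z_n$. Take $v=z_n$ in the first and $v=y$ in the second, add, and use (2):

$$D(y,z_n)+d_n-D(y,x_n)\le\lambda_n\Delta_n+\lambda_ng(y_n,y).$$

This gives (4). □

We collect all residuals in the number

$$r_n=(1-\alpha_n)\big[\kappa d_n+D(u_n,z_n)\big]+\sum_{i\ge0}\beta_{n,i}D(x_{n+1},T_iu_n)\ge0 .$$

**Lemma 3.** *For $p\in Sol$ and $n\ge N$,*

$$D(p,x_{n+1})+r_n\le(1-\alpha_n)D(p,x_n)+\alpha_n\big[D(p,u)-D(u_n,u)\big]. \tag{5}$$

*Moreover, the points $x_n$ and $T_iu_n$ $(n,i\ge0)$ form a bounded set.*

**Proof.** Apply (3) to Steps 4 and 3, using $D(p,T_iu_n)\le D(p,u_n)$. Apply (4) with $y=p$, noting that $g(y_n,p)\le0$ by (A1). We obtain

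$$\begin{aligned}
D(p,x_{n+1})&\le D(p,u_n)-\textstyle\sum_{i\ge0}\beta_{n,i}D(x_{n+1},T_iu_n),\\
D(p,u_n)&=\alpha_n\big[D(p,u)-D(u_n,u)\big]+(1-\alpha_n)\big[D(p,z_n)-D(u_n,z_n)\big],\\
D(p,z_n)&\le D(p,x_n)-\kappa d_n .
\end{aligned}$$

Together these give (5). They also give $D(p,x_{n+1})\le D(p,u_n)\le\max\{D(p,u),D(p,x_n)\}$. By induction, $D(p,x_n)$ and $D(p,T_iu_n)$ are bounded, and Lemma 1(i) applies. □

**Theorem 1.** *Under the assumptions of this section, including (A1)–(A5), (C1) and (C2), the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $\mathrm{Proj}^f_{Sol}(u)$.*

**Proof.** By (A4) and demiclosedness, $Sol$ is sequentially weakly closed. By (F1), $D(\cdot,u)$ attains its minimum over $Sol$ at some point $p$. Fix $\varepsilon>0$. We claim that

$$D(p,x_{n+1})-\varepsilon\le(1-\alpha_n)\big[D(p,x_n)-\varepsilon\big]\quad\text{for all large }n. \tag{6}$$

Suppose that this inequality fails on an infinite set $J$ of indices $n\ge N$. Then (5) gives

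$$0\le r_n<\alpha_n\big[D(p,u)-D(u_n,u)-\varepsilon\big]\qquad(n\in J). \tag{7}$$

Until the claim is proved, all limits are taken along $J$. After thinning $J$, we may assume that $x_n\rightharpoonup q$. By (7), $r_n\le\alpha_nD(p,u)\to0$. Using (C1), (C2) and (F3), we obtain successively

$$y_n-x_n\to0,\quad z_n-y_n\to0,\quad u_n-z_n\to0,\quad x_{n+1}-T_iu_n\to0\quad(i\ge0).$$

Thus $y_n\rightharpoonup q\in C$ and $u_n\rightharpoonup q$. Since $T_0=I$, we also have $u_n-T_iu_n\to0$, so $T_iq=q$ for every $i$. For $y\in C$, (4) and (F2) give

$$g(y_n,y)\ge\lambda_n^{-1}\big[D(y,z_n)-D(y,x_n)\big]\to0,$$

so $g(q,y)\ge0$ by (A4). Hence $q\in Sol$. But (7) and weak lower semicontinuity give $D(q,u)\le D(p,u)-\varepsilon$, contrary to the choice of $p$. This proves (6).

Since $\prod_{n\ge m}(1-\alpha_n)=0$ for every $m$, iterating (6) yields $\limsup_nD(p,x_n)\le\varepsilon$. As $\varepsilon$ is arbitrary, (F3) gives $x_n\to p$. The argument applies to every minimizer $p$, so the minimizer is unique and equals $\mathrm{Proj}^f_{Sol}(u)$. □

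**Remark 2.** The proof uses (A4) only through the following property, which can therefore replace it.

**(W)** If $v_k\in C$, $v_k\rightharpoonup q$ and $\liminf_kg(v_k,y)\ge0$ for every $y\in C$, then $q\in EP(g)$.

**Corollary 1.** *Suppose that $E$ is finite-dimensional, or that $g(x,y)+g(y,x)\le0$ for all $x,y\in C$. Then Theorem 1 holds with (A4) replaced by norm continuity of $g(\cdot,y)$ on $C$ for each $y\in C$.*

**Proof.** The first case is immediate. In the second, we verify (W) by Minty's classical argument. For $y\in C$, (A5) and monotonicity give $g(y,q)\le\liminf_kg(y,v_k)\le0$. Hence, for $q_t=q+t(y-q)$ with $0<t<1$,

$$0=g(q_t,q_t)\le tg(q_t,y)+(1-t)g(q_t,q)\le tg(q_t,y).$$

Divide by $t$ and let $t\to0$. □

## 4. Application: Variational Inequality

Let $A:E\to E^*$ and $g(x,y)=\langle Ax,y-x\rangle$. Then (1) is the variational inequality for $A$ on $C$. In Algorithm 1 we have $w_n=Ax_n$ and

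$$y_n=\mathrm{Proj}^f_C\nabla f^*\big(\nabla f(x_n)-\lambda_nAx_n\big),\qquad z_n=\mathrm{Proj}^f_{H_n}\nabla f^*\big(\nabla f(x_n)-\lambda_nAy_n\big).$$

The application in [7] assumes that $A$ is weakly sequentially continuous. This need not imply (A4), but Remark 2 covers it.

**Theorem 2.** *Suppose that $g(x,y)=\langle Ax,y-x\rangle$ satisfies (A1) and (A2), and that $A$ is weakly sequentially continuous on $C$. Keep the assumptions of Section 3 on $f$, the $T_i$, $Sol$ and the parameters. Then $x_n\to\mathrm{Proj}^f_{Sol}(u)$.*

**Proof.** Conditions (A3) and (A5) are clear, so it suffices to verify (W). Since $Av_k\rightharpoonup Aq$, we may pass to a subsequence along which $\langle Av_k,q-v_k\rangle\to\delta\in\mathbb R$. Then

$$0\le\lim_kg(v_k,y)=\langle Aq,y-q\rangle+\delta\qquad(y\in C).$$

If $\delta\le0$, we are done. If $\delta>0$, fix $y\in C$ and put $q_t=q+t(y-q)$. For small $t>0$ we have $\lim_kg(v_k,q_t)>0$, so (A1) gives $g(q_t,v_k)\le0$ for large $k$. Letting $k\to\infty$ yields $\langle Aq_t,y-q\rangle\ge0$. Now let $t\to0$. □

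## 5. Examples

These examples justify items 1 and 2 of Remark 1 and play no part in the proofs above. In both, $E=C$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, and $T_i=I$ for all $i$.

**Example 1** (The subgradient cannot be arbitrary)**.** Let $E=\mathbb R^2$, let $Q$ be rotation through a right angle, and put

$$h(x)=2\max\{\|x\|-1,0\},\qquad g(x,y)=\langle Qx,y\rangle+h(y)-h(x).$$

Conditions (A1)–(A5) hold with $c_1=c_2=1$. Take $u=0\in Sol$, $\|x_0\|=1$, $\alpha_n=1/(n+10)$ and $\lambda_0=\sigma=\frac12$. Then $\lambda_n=\frac12$ for all $n$.

Suppose that $0.9\le\|x_n\|\le1.5$. The vector $\xi=x_n-\frac12Qx_n$ has norm $\frac{\sqrt5}2\|x_n\|\in(1,2)$, so $y_n=\xi/\|\xi\|\neq x_n$. Choose $w_n=Qx_n+2y_n\in\partial_2g(x_n,y_n)$. Then $H_n=\{y:\langle y_n,y\rangle\ge1\}$, which does not contain $C$, and $\|z_n\|\ge1$.

The points $y_n$ and $z_n$ are the images of $x_n-\frac12Qx_n$ and $x_n-\frac12Qy_n$ under the proximal map of $h/2$ restricted to $H_n$. This map is nonexpansive, so

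$$4\|z_n-y_n\|^2\le\|x_n-y_n\|^2=\|x_n\|^2-\tfrac4{\sqrt5}\|x_n\|+1\le1 .$$

Thus $1\le\|z_n\|\le1.5$, and $x_{n+1}=(1-\alpha_n)z_n$ again has norm in $[0.9,1.5]$. Hence $\{x_n\}$ does not converge to $\mathrm{Proj}^f_{Sol}(u)=0$.

**Example 2** (Norm continuity cannot replace (A4))**.** We first construct a divergent sequence, and then a Lipschitz pseudomonotone operator for which Algorithm 1 generates it.

*The space.* Let $\mu$ be the probability measure with density $10(1-10|s|)$ on $[-\frac1{10},\frac1{10}]$. Its Fourier transform

$$\Phi(t)=\int e^{\mathrm ist}\,d\mu(s)=\Big(\frac{\sin(t/20)}{t/20}\Big)^2$$

is nonnegative, and it exceeds $\frac12$ for $|t|\le1$. Regard $E=\mathbb R\times L^2(\mu;\mathbb C)$ as a real Hilbert space. The operator $S(m,v)=(0,\mathrm isv(s))$ is skew-adjoint, and $\|S\|\le\frac1{10}$. Let $u=(0,1)$.

*The sequence.* Define an increasing sequence $\{W_n\}$, starting from $W_0=2$, in stages $k=1,2,\dots$. Stage $k$ begins at an index $n_k$ with $W_{n_k}=2^k$. It consists of $2^k-1$ steps of length one, followed by $k2^k$ equal steps ending at $2^{k+1}$. Put

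$$m_n=1/W_n,\qquad\alpha_n=1-W_n/W_{n+1},\qquad\tau_n=\sum_{l<n}m_l .$$

Condition (C1) holds because $0<\alpha_n\le m_n$ and $\prod_{l<n}(1-\alpha_l)=2m_n\to0$. Also, $\sum_nm_n^2\le\sum_{k\ge1}(k+1)2^{-k}=3$. Starting from $x_0=(m_0,0)$, define

$$y_n=x_n-m_nSx_n,\qquad z_n=x_n-m_nSy_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)z_n. \tag{8}$$

By induction, $x_n=(m_n,v_n)$, where

$$v_n=\sum_{j<n}\frac{W_{j+1}-W_j}{W_n}\prod_{j<l<n}R_l,\qquad R_l(s)=1-\mathrm im_ls-m_l^2s^2 .$$

We have $|R_l|\le1$ and $|R_l(s)-e^{-\mathrm im_ls}|\le m_l^2/100$. Therefore $\|x_n\|\le1$ and $\|y_n\|\le2$, and each product above differs from $e^{-\mathrm is(\tau_n-\tau_{j+1})}$ by at most $3/100$.

For $n_{k+1}\le n<n_{k+2}$, put $e_n(s)=e^{-\mathrm is(\tau_n-\tau_{n_k})}$. The short steps of stage $k$ give $\tau_n-\tau_{n_k}\ge k/2$, so $e_n\rightharpoonup0$ by the Riemann–Lebesgue lemma. The unit steps $j$ of stage $k$ satisfy $0\le\tau_{j+1}-\tau_{n_k}\le1$, and their total weight is $(2^k-1)/W_n\ge\frac18$. Hence

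$$\langle v_n,e_n\rangle\ge\sum_{j<n}\frac{W_{j+1}-W_j}{W_n}\,\Phi(\tau_{j+1}-\tau_{n_k})-\frac3{100}\ge\frac1{16}-\frac3{100}>0 .$$

So $\{x_n\}$ has no strongly convergent subsequence. Neither has $\{y_n\}$, since $y_n-x_n\to0$. In particular, the set $Z=\{x_n,y_n:n\ge0\}$ is closed.

*The operator.* Let $P$ be the metric projection onto the closed ball of radius $2$ about the origin. For $x=(m,v)$, put

$$\varphi(x)=\min\{1,\ |m|+\operatorname{dist}(x,Z)\},\qquad Ax=\varphi(x)\,SPx,\qquad g(x,y)=\langle Ax,y-x\rangle .$$

The set $Z$ is closed and its points have positive first coordinate, so $\varphi>0$ everywhere. Thus $Ax$ is a positive multiple of $Sx$. This gives (A1) and $Sol=\ker S\neq\emptyset$.

Since $\varphi$ is $2$-Lipschitz, $A$ is Lipschitz with constant $(2\cdot2+1)/10=\frac12$. Hence $g$ is jointly norm continuous and satisfies (A2) with $c_1=c_2=\frac12$, as well as (A3) and (A5).

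With $\lambda_0=1$ and $\sigma=\frac12$, Algorithm 1 has $\lambda_n=1$ and $H_n=E$ for all $n$. Since $\varphi(x_n)=\varphi(y_n)=m_n$, it generates exactly the sequence (8), which does not converge strongly.

## 6. Conclusions

Under the hypotheses of Section 3, the strong convergence theorem of [7] follows from the extragradient estimate (4), the averaging identity (3), and one weak compactness argument. Norm continuity may replace (A4) for monotone bifunctions and in finite dimensions. It cannot do so for general pseudomonotone bifunctions, even in a Hilbert space.
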